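\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{frontmatter}

\title{A short proof of the classification of the positive semidefinite interval of a matrix pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For real symmetric matrices $A,B$, let $I_{\succeq}(A,B)$ consist of the real $\mu$ with $A+\mu B\succeq0$. Nguyen and Nguyen determined this set in six theorems, according to whether $A,B$ are simultaneously diagonalizable via congruence (SDC) and which of them are singular. We prove the whole classification from the spectral theorem, with no Jordan form, no canonical form of a pair and no criterion for SDC. A single point of $I_{\succeq}(A,B)$ allows the kernel of $B$ to be split off by one block elimination. The remaining pencil is singular for only finitely many $\mu$, so at an interior point of $I_{\succeq}(A,B)$ it is the average of two positive definite matrices. The same reduction gives a short proof of the known formula for the two endpoints, and it handles the {\em hard case} of the generalized trust region subproblem (GTRS).
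\end{abstract}

\begin{keyword}
Matrix pencil \sep Positive semidefinite interval \sep Simultaneous diagonalization via congruence \sep Generalized trust region subproblem
\MSC[2020] 15A18 \sep 15A22 \sep 90C20
\end{keyword}

\end{frontmatter}

\section{Introduction}

Denote by $\mathcal S^n$ the set of real symmetric matrices of order $n$. For $A,B\in\mathcal S^n$ we study the sets
\[
I_{\succeq}(A,B)=\{\mu\in\R: A+\mu B\succeq0\},\qquad
I_{\succ}(A,B)=\{\mu\in\R: A+\mu B\succ0\}.
\]
They arise in the generalized trust region subproblem (GTRS)
\begin{equation}\label{gtrs}
\begin{array}{ll}
\min & f(x)=x^TAx+2a^Tx\\
{\rm s.t.} & g(x)=x^TBx+2b^Tx+c\le0,
\end{array}
\end{equation}
with $a,b\in\R^n$ and $c\in\R$, because Mor\'e's optimality conditions \cite{More} place the Lagrange multiplier in $I_{\succeq}(A,B)$. We call $A,B$ simultaneously diagonalizable via congruence (SDC) if $P^TAP$ and $P^TBP$ are diagonal for some real nonsingular $P$.

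Caron and Gould \cite{Caron} found $I_{\succeq}(A,B)$ for $A\succeq0$ and $B$ of rank at most two, and Mor\'e \cite{More} treated the case $I_{\succ}(A,B)\neq\emptyset$. Hsia, Lin and Sheu \cite[Theorem 3 and Remark 4]{Hsia} showed that if $I_{\succeq}(A,B)$ has more than one point, then $A,B$ are SDC and the endpoints are roots of a reduced determinant. They first identify $\ker A\cap\ker B$ with the common zero set of the two quadratic forms, then with the kernel of the pencil at interior points, and then remove it; see \cite{Zerbo} for a Hilbert space version. Kova\v{c}-Striko and Veseli\'c \cite{Kovac} and Liang, Li and Bai \cite{LLB} studied the eigenvalues of semidefinite pencils. Their results locate a nonempty $I_{\succeq}(A,B)$ between two consecutive eigenvalues, by an analysis resting on the canonical form of a Hermitian pencil; see \cite[Lemma 3.8]{LLB} and \cite[Section 2]{LL}. Nguyen and Nguyen \cite{NN} gave a classification covering all pairs $A,B$. Its proof uses Uhlig's canonical form \cite{Uhlig76}, a lemma on symmetrizers of Jordan matrices, two criteria for SDC and several computations with block matrices.

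In this paper we give a short, self-contained proof of that classification. It has four parts, which we list with the numbering of the arXiv version of \cite{NN}.
\begin{enumerate}
\item If $A,B$ are SDC and $B$ is nonsingular, the eigenvalues of $B^{-1}A$ and the signs of $B$ on the eigenspaces determine $I_{\succeq}(A,B)$ \cite[Theorem 1]{NN}. This is Theorem \ref{signs} below.
\item If $B$ is singular, either $I_{\succeq}(A,B)$ is empty or it is the set belonging to a smaller pair whose second matrix is nonsingular \cite[Theorems 2, 3 and 6]{NN}. This is Theorem \ref{split}, which also removes two hypotheses from \cite[Theorem 6]{NN}.
\item If $A$ or $B$ is nonsingular, the interior of $I_{\succeq}(A,B)$ is $I_{\succ}(A,B)$; in general the same holds for the smaller pair \cite[Corollary 1 and the remarks on Theorems 1 and 3]{NN}. This is Lemma \ref{average} and Theorem \ref{main}.
\item If $A,B$ are not SDC, then $I_{\succeq}(A,B)$ has at most one point, to be found in a finite list given by eigenvalues \cite[Lemma 6, Theorems 4 and 5]{NN}. This is Corollary \ref{notsdc}.
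\end{enumerate}

The simplification comes from removing all of $\ker B$ before asking whether the pair is SDC. This is possible as soon as $I_{\succeq}(A,B)$ has one point, and the determinant of what remains has a nonzero leading coefficient. Intervals and singletons are then handled by the same argument. The kernel identities of \cite{Hsia}, which require two points and may leave $B$ singular, are not needed, nor are the canonical forms of \cite{LLB,NN}. The individual tools are classical. In particular, the block elimination is the one behind Albert's criterion for semidefiniteness \cite{Albert}, and reading semidefiniteness from a diagonalized pair is found in \cite{Uhlig73}. Our contribution is the proof obtained by combining them in this order.

\section{Determining the interval $I_{\succeq}(A,B)$}

The set $I_{\succeq}(A,B)$ is closed and convex, the set $I_{\succ}(A,B)$ is open, and neither changes when one congruence is applied to both matrices. We write $[s,t]=\{\mu\in\R:s\le\mu\le t\}$, also for infinite $s,t$ and for $s>t$. A block of order zero counts as positive definite, with determinant $1$.

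We begin with SDC pairs. If $P$ is nonsingular, $P^TAP=\diag(\alpha_1,\dots,\alpha_n)$ and $P^TBP=\diag(\beta_1,\dots,\beta_n)$, then
\begin{equation}\label{scalar}
\mu\in I_{\succeq}(A,B)\iff \alpha_j+\mu\beta_j\ge0\quad\text{for } j=1,\dots,n.
\end{equation}
When $B$ is nonsingular, $P^{-1}B^{-1}AP=\diag(\alpha_j/\beta_j)$, so $B^{-1}A$ has real eigenvalues.

\begin{thm}\label{signs}
Let $A,B\in\mathcal S^n$ be SDC with $B$ nonsingular. Let $\lambda_1>\dots>\lambda_k$ be the distinct eigenvalues of $B^{-1}A$, and put $\lambda_0=+\infty$, $\lambda_{k+1}=-\infty$. Let $B_i=P_i^TBP_i$, where the columns of $P_i$ are any basis of the eigenspace of $\lambda_i$.
\begin{enumerate}
\item[(i)] If, for some $0\le t\le k$, we have $B_i\succ0$ for $i\le t$ and $B_i\prec0$ for $i>t$, then $I_{\succeq}(A,B)=[-\lambda_t,-\lambda_{t+1}]$. This includes $B\succ0$, with $t=k$, and $B\prec0$, with $t=0$.
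\item[(ii)] If some $B_t$ is indefinite, $B_i\succ0$ for $i<t$ and $B_i\prec0$ for $i>t$, then $I_{\succeq}(A,B)=\{-\lambda_t\}$.
\item[(iii)] For every other pattern of signs, $I_{\succeq}(A,B)=\emptyset$.
\end{enumerate}
\end{thm}

\begin{proof}
The columns of $P$ with $\alpha_j=\lambda_i\beta_j$ are a basis of the eigenspace of $\lambda_i$. Hence $B_i$ is congruent to the diagonal matrix of the corresponding nonzero numbers $\beta_j$, and for these $j$ the inequality in \eqref{scalar} reads $(\lambda_i+\mu)\beta_j\ge0$. Let $u$ be the last index for which $B_u$ has a positive eigenvalue ($u=0$ if there is none), and $v$ the first for which $B_v$ has a negative eigenvalue ($v=k+1$ if there is none). Then
\[
I_{\succeq}(A,B)=[-\lambda_u,-\lambda_v].
\]
Since $B_i\succ0$ for $i<v$ and $B_i\prec0$ for $i>u$, we have $v\le u+1$. The possibilities $v=u+1$, $v=u$ and $v<u$ are exactly (i), (ii) and (iii), with $t=u$ in the first two.
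\end{proof}

Now let $B$ have any rank $r$. A {\em splitting} of $A,B$ is a congruence
\begin{equation}\label{splitting}
U^TAU=\diag(\hat A,D),\qquad U^TBU=\diag(\hat B,0),
\end{equation}
with $\hat A,\hat B\in\mathcal S^r$ and with $U,\hat B$ nonsingular. To look for one, take any nonsingular $Q$ such that
\begin{equation}\label{blocks}
Q^TBQ=\begin{pmatrix}\hat B&0\\0&0\end{pmatrix}\ \text{ with $\hat B$ nonsingular, and write }\
Q^TAQ=\begin{pmatrix}F&G^T\\G&D\end{pmatrix}.
\end{equation}
The spectral theorem for $B$ provides such a $Q$.

\begin{thm}\label{split}
Let $A,B\in\mathcal S^n$.
\begin{enumerate}
\item[(i)] If $A,B$ are SDC, they have a splitting with $\hat A,\hat B,D$ diagonal.
\item[(ii)] In \eqref{blocks}, if $DX=G$ has a solution $X$, there is a splitting with $\hat A=F-X^TDX$. If it has none, then $I_{\succeq}(A,B)=\emptyset$.
\item[(iii)] For every splitting, $I_{\succeq}(A,B)$ equals $I_{\succeq}(\hat A,\hat B)$ if $D\succeq0$, and is empty otherwise. For nonsingular $A$, the condition $D\succeq0$ is equivalent to $D\succ0$.
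\end{enumerate}
\end{thm}

\begin{proof}
(i) Order the columns of $P$ so that the nonzero $\beta_j$ come first.

(ii) If $DX=G$, then $U=Q\left(\begin{smallmatrix}\Id&0\\-X&\Id\end{smallmatrix}\right)$ satisfies \eqref{splitting}, by multiplication. For the second claim, suppose that $M=Q^T(A+\mu B)Q\succeq0$ for some $\mu$. For $z\in\ker D$ and $w=\left(\begin{smallmatrix}0\\z\end{smallmatrix}\right)$ we have $\|M^{1/2}w\|^2=z^TDz=0$. Thus $Mw=0$, which gives $G^Tz=0$. The columns of $G$ therefore lie in $(\ker D)^\perp$, the range of $D$, and $DX=G$ is solvable.

(iii) We have $U^T(A+\mu B)U=\diag(\hat A+\mu\hat B,D)$, and $D$ is nonsingular whenever $A$ is.
\end{proof}

Part (ii) contains \cite[Theorem 6]{NN}. There the pair is written as in \eqref{blocks} with $D=\diag(A_3,0)$ and $G^T=(0\ \ A_2)$, where $A_3$ is nonsingular or absent. That theorem states that $I_{\succeq}(A,B)=\emptyset$ under three hypotheses: $A_2\ne0$; $I_{\succeq}(F,\hat B)$ is an interval of positive length; and neither of its endpoints lies in $I_{\succeq}(A,B)$. The first hypothesis is enough, since it makes $DX=G$ unsolvable. If $A_2=0$, we take $X=0$ and obtain the reduction to $(F,\hat B)$ used in \cite{NN}.

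The next lemma is all that we need to know about the reduced pencil. It does not assume SDC.

\begin{lem}\label{average}
If $A$ or $B$ is nonsingular, then $\inte I_{\succeq}(A,B)=I_{\succ}(A,B)$. Consequently $I_{\succ}(A,B)\ne\emptyset$ exactly when $I_{\succeq}(A,B)$ has more than one point, and $\det(A+\mu B)=0$ at every boundary point $\mu$ of $I_{\succeq}(A,B)$.
\end{lem}

\begin{proof}
The polynomial $\det(A+\mu B)$ has $\det A$ and $\det B$ among its coefficients, so it has finitely many roots. Given an interior point $\mu$, choose $t$ such that $\mu\pm t$ belong to $I_{\succeq}(A,B)$ and are not roots. The two matrices $A+(\mu\pm t)B$ are then positive definite, and so is their average $A+\mu B$. The reverse inclusion holds because $I_{\succ}(A,B)$ is open. The two consequences follow because $I_{\succeq}(A,B)$ is convex and closed.
\end{proof}

The hypothesis cannot simply be dropped: for $A=B=\diag(1,0)$ we have $I_{\succeq}(A,B)=[-1,\infty)$ and $I_{\succ}(A,B)=\emptyset$. However, the pair $\hat A,\hat B$ always satisfies it.

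\begin{thm}\label{main}
Let $A,B\in\mathcal S^n$ and $I_{\succeq}(A,B)\ne\emptyset$.
\begin{enumerate}
\item[(i)] A splitting exists. For every splitting,
\[
I_{\succeq}(A,B)=I_{\succeq}(\hat A,\hat B),\qquad \inte I_{\succeq}(A,B)=I_{\succ}(\hat A,\hat B),
\]
and each boundary point of $I_{\succeq}(A,B)$ is an eigenvalue of $-\hat B^{-1}\hat A$.
\item[(ii)] If $I_{\succeq}(A,B)$ has more than one point, then $A,B$ are SDC.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Use Theorem \ref{split}(ii) and (iii), and apply Lemma \ref{average} to $\hat A,\hat B$.

(ii) By (i), $C=\hat A+\mu_0\hat B\succ0$ for some $\mu_0$. Let the orthogonal matrix $O$ bring $C^{-1/2}\hat BC^{-1/2}$ to $\diag(d_1,\dots,d_r)$. With $W=C^{-1/2}O$ we get, for all $\mu$,
\begin{equation}\label{definite}
W^T(\hat A+\mu\hat B)W=\diag\bigl(1+(\mu-\mu_0)d_1,\dots,1+(\mu-\mu_0)d_r\bigr).
\end{equation}
So $\hat A,\hat B$ are SDC. Diagonalizing $D$ in \eqref{splitting} shows that $A,B$ are SDC too.
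\end{proof}

Pairs that are not SDC now need no separate analysis.

\begin{cor}\label{notsdc}
Suppose that $A,B\in\mathcal S^n$ are not SDC. Then $I_{\succeq}(A,B)$ has at most one point; in particular it is $\{0\}$ if $A\succeq0$. Consider the following candidates:
\begin{enumerate}
\item[(i)] for nonsingular $B$, the numbers $-\lambda$, where $\lambda$ is a real eigenvalue of $B^{-1}A$;
\item[(ii)] for nonsingular $A$, the numbers $-1/\lambda$, where $\lambda$ is a nonzero real eigenvalue of $A^{-1}B$;
\item[(iii)] in general, the real eigenvalues of $-\hat B^{-1}\hat A$ for one splitting, with no candidate if there is no splitting.
\end{enumerate}
In each case, $I_{\succeq}(A,B)=\{\mu\}$ if a candidate $\mu$ satisfies $A+\mu B\succeq0$, and $I_{\succeq}(A,B)=\emptyset$ if none does.
\end{cor}

\begin{proof}
By Theorem \ref{main}(ii), a point $\mu$ of $I_{\succeq}(A,B)$ is its only point, hence a boundary point. We must show that it is a candidate. In (iii) this is Theorem \ref{main}(i). In (i) and (ii), Lemma \ref{average} gives $\det(A+\mu B)=0$. In (i) this means that $-\mu$ is an eigenvalue of $B^{-1}A$. In (ii) it means that $\mu\ne0$ and $-1/\mu$ is an eigenvalue of $A^{-1}B$.
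\end{proof}

This completes the proof of the classification in \cite{NN}.

We add a complement, not used above, which says in advance which candidate to test. Its statement is known from the canonical form; see \cite[Lemma 3.8]{LLB} and \cite[formula (2.2)]{LL}. Liang and Li \cite[Section 2]{LL} perturb a $2\times2$ block of that form to explain the types of its eigenvalues. If the whole matrix is perturbed instead, by the standard device of adding $\varepsilon\,\Id$, the form is unnecessary.

\begin{thm}\label{endpoints}
Let $I_{\succeq}(A,B)\ne\emptyset$, fix a splitting, and let $p$ be the number of positive eigenvalues of $B$. Then all eigenvalues of $-\hat B^{-1}\hat A$ are real. If they are listed with multiplicity as $\tau_1\le\dots\le\tau_r$, and $\tau_0=-\infty$, $\tau_{r+1}=+\infty$, then
\[
I_{\succeq}(A,B)=[\tau_p,\tau_{p+1}].
\]
\end{thm}

\begin{proof}
Take $\mu_0\in I_{\succeq}(\hat A,\hat B)$ and put $\hat A_\varepsilon=\hat A+\varepsilon\,\Id$ for $\varepsilon>0$. Since $\hat A_\varepsilon+\mu_0\hat B\succ0$, the pair $\hat A_\varepsilon,\hat B$ has a diagonalization \eqref{definite}. By Sylvester's law of inertia, $p$ of the $d_j$ are positive and the others are negative. The eigenvalues $\tau_1(\varepsilon)\le\dots\le\tau_r(\varepsilon)$ of $-\hat B^{-1}\hat A_\varepsilon$ are the real numbers $\mu_0-1/d_j$, and the $p$ smallest are those with $d_j>0$. With the same convention for the indices $0$ and $r+1$, it follows that
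\[
I_{\succeq}(\hat A_\varepsilon,\hat B)=[\tau_p(\varepsilon),\tau_{p+1}(\varepsilon)].
\]
Let $\varepsilon\downarrow0$. By continuity of eigenvalues, those of $-\hat B^{-1}\hat A$ are real and $\tau_j(\varepsilon)\to\tau_j$. The sets on the left decrease, and their intersection is $I_{\succeq}(\hat A,\hat B)=I_{\succeq}(A,B)$. The intersection of the intervals on the right is $[\tau_p,\tau_{p+1}]$.
\end{proof}

\section{Application to the GTRS}

We now recover the treatment of the hard case $I_{\succ}(A,B)=\emptyset$ of \eqref{gtrs}. Put
\[
J=I_{\succeq}(A,B)\cap[0,\infty),\qquad K=\ker A\cap\ker B.
\]
The following optimality conditions are used in this section only.

\begin{lem}[{\cite[Theorem 3.4]{More}}]\label{kkt}
Assume that $B\ne0$ and that $g(\bar x)<0$ for some $\bar x$. Then $x$ is a global minimizer of \eqref{gtrs} if and only if there is $\mu\in J$ with
\begin{gather}
(A+\mu B)x=-(a+\mu b),\label{stationary}\\
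g(x)\le0,\qquad \mu g(x)=0.\label{slack}
\end{gather}
\end{lem}

Under these assumptions there is no minimizer if $J$ is empty, and only one multiplier to examine if $J$ is a singleton. Suppose that $J$ has more than one point, and let $\mu\in\inte J$. By Theorem \ref{main}(i) we have $\hat A+\mu\hat B\succ0$, so \eqref{splitting} gives
\[
K\subseteq\ker(A+\mu B)=U(\{0\}\times\ker D)\subseteq K.
\]
Hence $A+\mu B$ is positive definite on $K^\perp$. This leaves the two cases found in \cite[Section 4]{Hsia} and \cite[Section 3]{NN}.
\begin{enumerate}
\item If $a,b\in K^\perp$, then $f$ and $g$ are invariant under translations by $K$. So \eqref{gtrs} is equivalent to its restriction to $K^\perp$, whose pencil is positive definite throughout $\inte J$. This is the easy case treated in \cite{More}. If $I_{\succ}(A,B)=\emptyset$, then $K\ne\{0\}$ and the restricted problem has fewer variables.
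\item Otherwise, choose $z\in K$ with $(z^Ta,z^Tb)\ne(0,0)$. Multiplying \eqref{stationary} by $z^T$ gives $z^Ta+\mu z^Tb=0$, which leaves at most one multiplier.
\end{enumerate}

To examine a single $\mu\in J$, solve the linear system \eqref{stationary}, and reject $\mu$ if it is inconsistent. Otherwise write its solutions as $x_0+Zy$, where the columns of $Z$ are a basis of $\ker(A+\mu B)$ with $Z^TBZ$ diagonal. Then $g(x_0+Zy)$ is a sum of polynomials of degree at most two in separate variables, so its range can be read off. Condition \eqref{slack} can be met exactly when this range contains $0$, for $\mu>0$, or meets $(-\infty,0]$, for $\mu=0$.

\section{Conclusion and remarks}

The classification of $I_{\succeq}(A,B)$ follows from three elementary steps: the scalar inequalities \eqref{scalar}, one block elimination on $\ker B$, and the averaging argument of Lemma \ref{average}.

With Theorem \ref{endpoints}, the set can be computed without deciding whether $A,B$ are SDC. Form \eqref{blocks}, and check that $DX=G$ is solvable, that $D\succeq0$ and that $\hat B^{-1}\hat A$ has real eigenvalues. Then test $A+\mu B\succeq0$ at any one point $\mu$ of $[\tau_p,\tau_{p+1}]$. The answer is this interval if every check succeeds, and the empty set otherwise. The last test is needed: for $B=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, both $A=\diag(1,0)$ and $A=\diag(-1,0)$ give $\tau_1=\tau_2=0$, but the set is $\{0\}$ for the first and empty for the second. These statements concern exact arithmetic; we make no claim about numerical stability.

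\begin{thebibliography}{99}

\bibitem{Albert} A. Albert, Conditions for positive and nonnegative definiteness in terms of pseudoinverses, SIAM J. Appl. Math. 17 (1969) 434--440.

\bibitem{Caron} R.J. Caron, N.I.M. Gould, Finding a positive semidefinite interval for a parametric matrix, Linear Algebra Appl. 76 (1986) 19--29.

\bibitem{Zerbo} S. Gonzalez Zerbo, A. Maestripieri, F. Mart\'inez Per\'ia, Linear pencils and quadratic programming problems with a quadratic constraint, arXiv:2201.02439 (2022).

\bibitem{Hsia} Y. Hsia, G.-X. Lin, R.-L. Sheu, A revisit to quadratic programming with one inequality quadratic constraint via matrix pencil, Pac. J. Optim. 10 (2014) 461--481; arXiv:1312.1400.

\bibitem{Kovac} J. Kova\v{c}-Striko, K. Veseli\'c, Trace minimization and definiteness of symmetric pencils, Linear Algebra Appl. 216 (1995) 139--158.

\bibitem{LL} X. Liang, R.-C. Li, On generalizing trace minimization principles, II, arXiv:2303.13092 (2023).

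\bibitem{LLB} X. Liang, R.-C. Li, Z. Bai, Trace minimization principles for positive semi-definite pencils, Linear Algebra Appl. 438 (2013) 3085--3106.

\bibitem{More} J.J. Mor\'e, Generalizations of the trust region problem, Optim. Methods Softw. 2 (1993) 189--209.

\bibitem{NN} T.N. Nguyen, V.-B. Nguyen, Positive semidefinite interval of matrix pencil and its applications for the generalized trust region subproblems, arXiv:2302.14352 (2023).

\bibitem{Uhlig73} F. Uhlig, Definite and semidefinite matrices in a real symmetric matrix pencil, Pacific J. Math. 49 (1973) 561--568.

\bibitem{Uhlig76} F. Uhlig, A canonical form for a pair of real symmetric matrices that generate a nonsingular pencil, Linear Algebra Appl. 14 (1976) 189--209.

\end{thebibliography}

\end{document}
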